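# From Histories to Features: The Minimax Regret of Selecting a Bellman-Complete Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent follows a single trajectory without resets. It holds a class $\Phi$ of maps from histories and actions to $d$-dimensional features. One unknown map is linearly Bellman complete up to an error $\zeta$, and nothing is assumed about the others. We determine the regret when $\Phi$ is too large to be tried one map at a time. For every $d\ge3$ and at least four actions, the minimax regret over $T$ rounds is

$$T^{\frac{2d}{2d+1}}(\log|\Phi|)^{\frac1{2d+1}}+\zeta^{1/d}\,T,$$

up to factors polynomial in $d$, the number of actions, the value span and $\log T$. For the upper bound, we show that a near-optimal value function is the output of a program with at most $d-2$ Bellman backups. Bayesian aggregation with $\epsilon$-greedy exploration then imitates all such programs at once. For the lower bound, we build an environment in which evidence about the right map is both faint and costly to obtain. We also show that no polynomial rate survives if completeness is weakened to realizability.

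## 1 Introduction

Before a reinforcement learning (RL) agent can plan, it must decide how to summarize its past. Maillard et al. (2011) formalized this as a selection problem. The agent receives a class $\Phi$ of maps from histories to finite state spaces. One of them yields a Markov decision process (MDP), and the agent competes with the optimal average reward. Later algorithms attain regret of order $\sqrt{|\Phi|T}$ (Maillard et al., 2013; Ortner et al., 2019).

These guarantees are empty once $|\Phi|\ge T$, which is the usual situation when candidates are subsets of sensors or settings of an encoder. Maillard et al. (2013) asked whether sharing information between candidates could reduce the dependence to $\log|\Phi|$. Ortner et al. (2014) allowed approximate models, at a loss linear in the approximation error. They left open continuous state spaces and infinite classes.

We study these questions for features that are linearly Bellman complete. This condition covers finite Markov models, continuous latent states with linear dynamics, and features that are not Markov at all. We ask:

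- **(a)** What can be learned from shared data when the wrong candidates are arbitrary?
- **(b)** Which regret is attainable with logarithmic dependence on $|\Phi|$?
- **(c)** Is that regret optimal?
- **(d)** How much does an inexact representation cost?

For Question **(a)**, we describe value functions by programs that start from the reward and apply backups and linear combinations. The output of a program does not depend on which candidate is right. A program with $d-2$ backups suffices for near-optimal control, however long the planning horizon is (Proposition 4.2).

For Question **(b)**, we use the main idea of He et al. (2024). In their analysis of language-model agents, experts indexed by a latent variable are averaged under a posterior, and occasional forced exploration makes this average accurate. The price is logarithmic in the number of latent values. We run one such aggregator for each line of each program and let it supply the labels for later lines (Proposition 4.3). This gives regret of order $T^{2d/(2d+1)}$.

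For Question **(c)**, we prove a matching lower bound (Theorem 4.4). In particular, $\epsilon$-greedy exploration attains the optimal exponent here.

For Question **(d)**, we show that a Bellman error $\zeta$ costs about $\zeta^{1/d}$ per round, and that no learner does better (Theorems 5.1 and 5.2).

## 2 Preliminaries and Related Works

**Selecting State Representations.** The regret bounds of Maillard et al. (2011, 2013) and Ortner et al. (2014, 2019) concern finite state spaces and are polynomial in $|\Phi|$. Importance sampling gives logarithmic dependence on a policy class, but at a cost exponential in the horizon (Kearns et al., 1999). For average reward, the relevant horizon is inversely proportional to the target accuracy, so that approach gives no polynomial rate.

**Linear Features.** With known features in episodic problems, Zanette et al. (2020) obtain $\sqrt T$ regret plus a term linear in the inherent Bellman error. Unknown features can be learned at a cost of $\log|\Phi|$ in low-rank MDPs (Agarwal et al., 2020). There, the law of the entire next observation is linear in the features. We constrain only the backups of the right candidate's own value functions.

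Amortila et al. (2024) show that many tractable latent models become intractable behind an unknown decoder. Sekhari et al. (2021) extrapolate values from short rollouts in low-rank MDPs, at a cost exponential in the rank. Theirs is the closest result in spirit, although their linear recurrence is not available in our setting. Weisz et al. (2021) give exponential lower bounds under realizability alone.

**Bayesian Aggregation and Other Tools.** He et al. (2024) assume a likelihood for every latent value and an exploration policy that separates all pairs of latent values. We have neither. Building a basis from repeated backups goes back to Parr et al. (2007). Elimination by average Bellman error, analyzed through volumes, is due to Jiang et al. (2017). Our passage from square-loss regret to estimation error follows Foster and Rakhlin (2020).

## 3 Theoretical Framework for Representation Selection

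### 3.1 Environment and Representations

**Interactive Protocol.** In round $t$ the learner knows the history $h_t=(o_1,a_1,r_1,\dots,o_t)$ and picks one of $A$ actions. The environment draws a reward $r_t\in[0,1]$ and an observation $o_{t+1}$ from an arbitrary kernel given $(h_t,a_t)$. We write $r(h,a)$ for the mean reward.

All functions of $(h,a)$ are bounded and measurable. The norm $\|\cdot\|$ and the distance $\mathrm{dist}$ are uniform. The *backup* of $q$ is

$$(\mathbb Bq)(h,a)=\mathbb E\big[\max_{a'}q(h',a')\mid h,a\big],$$

where $h'$ is the next history. The map $\mathbb B$ is nonexpansive and positively homogeneous, and it commutes with adding constants. For $\gamma\in(0,1)$, let $Q_\gamma$ solve $Q_\gamma=r+\gamma\mathbb BQ_\gamma$, and let $V_\gamma=\max_aQ_\gamma$.

**Assumption 3.1 (Bounded Span).** There is $D\ge1$ such that $\sup V_\gamma-\inf V_\gamma\le D$ for all $\gamma$.

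This holds whenever the environment has a Markov model of diameter at most $D$. It implies that the optimal average reward $\rho^*$ exists and is the same from every history (Lemma C.1).

**Representations.** A representation is a bounded map $\phi(h,a)\in\mathbb R^d$ whose first coordinate is $1$. Let $\mathcal V_\phi$ be the span of its coordinates. We take $d\ge2$.

**Assumption 3.2 (Completeness).** For a given $\zeta\in[0,1]$, some $\phi^*\in\Phi$ has a span $\mathcal V=\mathcal V_{\phi^*}$ that satisfies

$$\mathrm{dist}(r,\mathcal V)\le\zeta,\qquad \mathrm{dist}(\mathbb Bq,\mathcal V)\le\zeta\|q\|\quad\text{for all }q\in\mathcal V.$$

We call $\zeta=0$ the *perfect setting*. A Markov model with $S$ states is an example, with $d=SA$. So is a decoder into a latent linear MDP on any state space, whatever else the observations contain.

### 3.2 Performance Metric

The learner knows $\Phi$, $D$, $\zeta$ and $T\ge2$. Its regret is

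$$\mathrm{Reg}(T)=T\rho^*-\mathbb E\sum_{t\le T}r_t.$$

Let $\mathfrak R(T,J,\zeta)$ be the minimax regret under Assumptions 3.1 and 3.2, for the worst class with $|\Phi|\le J$. Our lower bounds hold in the range

$$d\ge3,\qquad A\ge4,\qquad \lceil12d\log T\rceil\le\log_2J\le T/(1000d).\tag{1}$$

The letters $c$ and $C$ denote positive absolute constants.

## 4 Representation Selection via Bayesian Aggregated Imitation

For each $\phi\in\Phi$, take a $1/T$-net of the unit ball of $\mathcal V_\phi$ with at most $(3T)^d$ points. Let $\mathcal Z$ be the union of these nets. Set

$$L=\log|\mathcal Z|+(d^2+1)\log(3d^2T),\qquad \epsilon=2000\sqrt A\,\max\{(L/T)^{\frac1{2d+1}},\ \zeta^{1/d}\},$$

$$W=4D(4/\epsilon)^{d-1},\qquad \Gamma=D\epsilon T.$$

We assume $\epsilon<1/5$. Otherwise our upper bounds follow from $\mathrm{Reg}(T)\le T$.

### 4.1 Short Programs and Their Imitation

**Definition 4.1 (Program).** A program is a list $\alpha=(\alpha_2,\dots,\alpha_d)$. Each $\alpha_j=(\alpha_{j,0},\dots,\alpha_{j,j-1})$ has $\ell_1$-norm at most $1$, and its entries are multiples of $1/(d^2T)$. The program defines

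$$g_0=1,\qquad g_1=r,\qquad u_j=\sum_{i<j}\alpha_{j,i}g_i,\qquad g_j=\mathbb Bu_j\quad(2\le j\le d).$$

Its output is $q_\alpha=Wu_d$. An *expert* is a pair $(\alpha,\rho)$ with $\rho\in\{0,1/T,\dots,1\}$. Its *residual* is

$$\delta_{\alpha,\rho}=q_\alpha+\rho-r-\mathbb Bq_\alpha.$$

Every $g_j$ and $u_j$ has norm at most $1$. There are at most $(3d^2T)^{d^2}$ experts.

**Proposition 4.2 (A Short Program Suffices).** Under Assumptions 3.1 and 3.2, some expert satisfies

$$\rho\ge\rho^*,\qquad\|q_\alpha\|\le5D,\qquad\|\delta_{\alpha,\rho}\|\le33D\epsilon.$$

*Proof.* See §A.1.

The learner cannot evaluate a program, because $r$ and $\mathbb B$ are unknown. It imitates the program instead.

**Exploration.** The learner keeps a counter $c_t$, with $c_0=0$.

- If $c_{t-1}\le1$, round $t$ is *free*. With probability $\epsilon$ a *burst* starts and $c_t=d-1$. Otherwise $c_t=0$.
- If $c_{t-1}\ge2$, then $c_t=c_{t-1}-1$.

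Whenever $c_t\ge1$, the action is uniformly random.

**Aggregation.** For each program, put $\hat g_{t,0}=1$. For $1\le j\le d-1$, define

$$p_{t,j}(z)\propto\exp\Big(-\frac18\sum_{t'<t:\ c_{t'}\ge j}\big(z(h_{t'},a_{t'})-Y_{t',j}\big)^2\Big),\qquad \hat g_{t,j}(a)=\sum_{z\in\mathcal Z}p_{t,j}(z)\,z(h_t,a).$$

Let $\hat u_{t,j}=\sum_{i<j}\alpha_{j,i}\hat g_{t,i}$ and $\hat q_t=W\hat u_{t,d}$. The labels are

$$Y_{t,1}=r_t,\qquad Y_{t,j}=\max_a\hat u_{t+1,j}(a)\quad(j\ge2).$$

Once $h_{t+1}$ is seen, these quantities are computed in increasing order of $j$.

**Proposition 4.3 (Imitation of All Programs).** Suppose that Assumption 3.2 holds, and let the actions at rounds with $c_t=0$ be chosen by any rule. With probability at least $1-1/T$, at most $5\epsilon T$ bursts start by round $2T$, and every program satisfies

$$\sum_{t\le T+1,\ t\text{ free}}\ \max_a|\hat q_t(a)-q_\alpha(h_t,a)|\le\Gamma.$$

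*Proof.* See §A.2.

Each line of a program multiplies the error of the earlier lines by about $\sqrt A$. This is why the program has to be short.

### 4.2 Planning Algorithm

Let $\mathcal G=\{t:c_t=0\}$ be the set of *greedy* rounds. Let $\partial$ be the set of free rounds with $c_t\ge1$ or $c_{t-1}=1$. These rounds start a burst or follow one. For an interval $I$, define the *score* of an expert by

$$X_I=\Big|\sum_{t\in I\cap\mathcal G}\big(\hat q_t(a_t)+\rho-r_t-\max_a\hat q_{t+1}(a)\big)\Big|+\sum_{t\in I\cap\partial}\max_a|\hat q_t(a)|.$$

**Algorithm 1.** Initially all experts survive. Repeat the following epoch until round $T$.

1. Choose a surviving expert with the largest $\rho$. If none survives, choose any expert.
2. In each round, update $c_t$. Act uniformly if $c_t\ge1$, and otherwise maximize the chosen expert's $\hat q_t$. Update the aggregators of all programs.
3. Let $I$ be the rounds of the current epoch so far. Once the chosen expert has $X_I\ge500d\Gamma$, remove every expert with $X_I>95\Gamma$ and end the epoch.

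**Theorem 4.4 (Regret under Perfect Setting).** In the range (1),

$$\frac{c}{d^2\log^2T}\ \le\ \frac{\mathfrak R(T,J,0)}{T^{\frac{2d}{2d+1}}(\log J)^{\frac1{2d+1}}}\ \le\ CDd^2\sqrt A\log T.$$

Algorithm 1 attains the upper bound.

*Proof.* In this range $L\le Cd\log J$. Apply Theorems 5.1 and 5.2 with $\zeta=0$. ∎

The exponent has a simple reading. The output of a program magnifies errors by about $\epsilon^{-(d-1)}$, and it must be accurate to within $\epsilon$. Its lines therefore need accuracy $\epsilon^d$, which takes $\epsilon^{-2d}\log J$ bursts. The learner can afford one burst in every $1/\epsilon$ rounds.

## 5 Performance under Practical Setting

We now allow $\zeta>0$.

**Theorem 5.1 (Regret under Practical Setting).** Under Assumptions 3.1 and 3.2, Algorithm 1 satisfies

$$\mathrm{Reg}(T)\le CDd^2\sqrt A\,\log T\cdot\Big(T^{\frac{2d}{2d+1}}L^{\frac1{2d+1}}+\zeta^{1/d}T\Big),$$

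where $L=O(\log|\Phi|+d^2\log(dT))$.

*Proof.* See §B.1.

**Theorem 5.2 (Hard-to-Distinguish Representations).** In the range (1), for every $D\ge1$ and $\zeta\in[0,1]$,

$$\mathfrak R(T,J,\zeta)\ge\frac{c}{d^2\log^2T}\Big(T^{\frac{2d}{2d+1}}(\log J)^{\frac1{2d+1}}+\zeta^{1/d}T\Big).$$

*Proof.* See §B.2.

In the hard instance, value flows slowly through a chain of stocks that only a secret sequence of actions can preserve. Without the secret, a signal of size about $\epsilon^d$ reaches the reward. An error $\zeta\approx\epsilon^d$ erases this signal. When $\zeta=0$, the signal appears only if the learner spends a stock that refills at rate about $\epsilon$. This accounts for the last unit in $2d+1$.

**Extensions.** Theorem 5.1 uses $\Phi$ only through $\mathcal Z$. It therefore holds for uncountable classes whenever a finite set $\mathcal Z$ of $[-1,1]$-valued functions approximates all their unit balls to within $1/T$. Completeness, however, cannot be replaced by realizability.

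**Corollary 5.3 (Realizability Is Not Enough).** For all large $T$, there are $T^{O(1)}$ environments with $A=4$ and $D=1$, and a class of $T^{O(1)}$ two-dimensional representations, with the following properties. In each environment, some $\mathcal V_\phi$ contains a solution of $Q+\rho^*=r+\mathbb BQ$. Every learner has regret at least $cT/\log T$ in one of the environments.

*Proof.* See §B.3.

## 6 Conclusion

A large class of representations can be searched at a cost logarithmic in its size, provided that one member is Bellman complete. We determined the exponents of $T$, $\log|\Phi|$ and $\zeta$ for every $d\ge3$. The results are statistical, since Algorithm 1 enumerates programs and nets. We do not claim sharp rates for $d=2$, for classes smaller than (1) allows, or for the subclass of finite-state models.

---

# Appendix

## A Proofs for Section 4

**Notations.** Put $\sigma=\sqrt{L/(\epsilon T)}+\zeta$. The choice of $\epsilon$ gives

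$$d\le L\le\epsilon T,\qquad \zeta\le(\epsilon/2000)^d,\qquad 1/T+\zeta\le\sigma\le2\big(\epsilon/(2000\sqrt A)\big)^d.$$

Consequently

$$100d^2(200A)^{d/2}W\sigma\le200d^2\big(4\sqrt{200}/2000\big)^dD\epsilon\le D\epsilon.\tag{2}$$

Every program satisfies

$$\mathrm{dist}(g_j,\mathcal V)\le(1+\zeta)^j-1\le2d\zeta\qquad(0\le j\le d).\tag{3}$$

Indeed, if $g_0,\dots,g_{j-1}$ are within $\kappa$ of $\mathcal V$, then $u_j$ is within $\kappa$ of an element of $\mathcal V$ of norm at most $1+\kappa$. Hence $\mathrm{dist}(g_j,\mathcal V)\le\kappa+\zeta(1+\kappa)$, and (3) follows by induction.

### A.1 Proof of Proposition 4.2

**Step 1. Build an almost invariant subspace.** For now, allow real coefficients in programs. Let $\Lambda_j=(4/\epsilon)^j$, and let $\mathcal C_j$ be the convex hull of $\pm g_0,\dots,\pm g_j$. We construct the lines of a program together with subspaces $\mathcal U_j\subseteq\mathcal V$ of dimension $j+1$ such that

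$$\mathrm{dist}(w,\Lambda_j\mathcal C_j)\le j\zeta\Lambda_j\quad\text{for all }w\in\mathcal U_j\text{ with }\|w\|\le1.\tag{4}$$

Let $\mathcal U_0$ be the constants. At stage $j$ we pick a function $f$ as follows.

- For $j=1$, stop if $\mathrm{dist}(r,\mathcal U_0)\le2\epsilon$. Otherwise put $f=r=g_1$.
- For $j\ge2$, stop unless some $w\in\mathcal U_{j-1}$ with $\|w\|\le1$ has $\mathrm{dist}(\mathbb Bw,\mathcal U_{j-1})>2\epsilon$. If one does, put $f=\mathbb Bw$. By (4), choose $u_j\in\mathcal C_{j-1}$ with $\|w-\Lambda_{j-1}u_j\|\le(j-1)\zeta\Lambda_{j-1}$, and let $g_j=\mathbb Bu_j$.

Choose $v\in\mathcal V$ with $\|v-f\|\le\zeta$, and set $\mathcal U_j=\mathcal U_{j-1}+\mathbb Rv$. Since $\zeta\le\epsilon$ and $\mathbb B$ is nonexpansive and homogeneous,

$$\|v\|\le2,\qquad\mathrm{dist}(v,\mathcal U_{j-1})>\epsilon,\qquad\|v-\Lambda_{j-1}g_j\|\le j\zeta\Lambda_{j-1}.$$

An element of the unit ball of $\mathcal U_j$ thus has the form $\lambda v+w'$, with $w'\in\mathcal U_{j-1}$, $|\lambda|\le1/\epsilon$ and $\|w'\|\le3/\epsilon$. Approximating $v$ and $w'$ separately proves (4) for $j$.

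As $\dim\mathcal V\le d$, the construction ends with some $\mathcal U=\mathcal U_m$, $m\le d-1$. This subspace satisfies

$$\mathrm{dist}(r,\mathcal U)\le2\epsilon,\qquad\mathrm{dist}(\mathbb Bw,\mathcal U)\le2\epsilon\|w\|\quad(w\in\mathcal U).\tag{5}$$

**Step 2. Solve the optimality equation approximately in $\mathcal U$.** Let $\gamma=1-5\epsilon$ and $b=\rho^*/(1-\gamma)$. The set

$$\mathcal K=\{q\in\mathcal U:\|q-Q_\gamma\|\le2D\}$$

is compact and convex. It contains the constant $b$ by Lemma C.1. For $q\in\mathcal K$, define

$$F(q)=\{q'\in\mathcal U:\|q'-r-\gamma\mathbb Bq\|\le10D\epsilon\}.$$

Since $\|q-b\|\le4D$, (5) shows that $F(q)$ is nonempty. It lies in $\mathcal K$ because $10D\epsilon+2D\gamma=2D$. The map $F$ has convex values and a closed graph, so Kakutani's theorem gives $q\in F(q)$.

Then $\bar q=q-b\in\mathcal U$ satisfies $\|\bar q\|\le4D$ and

$$\|\bar q+\rho^*-r-\mathbb B\bar q\|\le10D\epsilon+(1-\gamma)\|\bar q\|\le30D\epsilon.$$

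**Step 3. Round.** Pad the program with zero vectors if $m<d-1$. By (4), we can choose $\alpha_d$ so that $\|Wu_d-\bar q\|\le dW\zeta$.

Round all coefficients toward zero onto the grid. Each $\alpha_j$ moves by at most $1/(dT)$ in $\ell_1$-norm, so by induction $u_d$ moves by at most $1/T$. By (2), the rounded program has $\|q_\alpha-\bar q\|\le D\epsilon$.

Round $\rho^*$ up to a grid point $\rho$. Then $\|q_\alpha\|\le5D$ and $\|\delta_{\alpha,\rho}\|\le32D\epsilon+1/T\le33D\epsilon$. ∎

### A.2 Proof of Proposition 4.3

For the analysis, continue the interaction until round $2T$. By Lemma C.2(i), at most $4\epsilon T+L\le5\epsilon T$ bursts start. The number of exploration rounds is then $n\le5d\epsilon T$.

Fix a program. For $1\le j\le d-1$, define

$$e_{t,j}=\max_a|\hat g_{t,j}(a)-g_j(h_t,a)|,\qquad \mathcal T_j=\{t\le T+d-j:c_t\ge j\},\qquad E_j=\sum_{t\in\mathcal T_j}e_{t,j}^2.$$

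Put $e_{t,0}=E_0=0$ and $E_{<j}=\max_{i<j}E_i$. In Steps 1–3, sums over $t$ run over $\mathcal T_j$.

**Step 1. Bound the label errors.** The ideal labels are $Y^\circ_{t,1}=r_t$ and $Y^\circ_{t,j}=\max_au_j(h_{t+1},a)$ for $j\ge2$. Given the past and $a_t$, the label $Y^\circ_{t,j}$ has mean $g_j(h_t,a_t)$.

If $t\in\mathcal T_j$ and $1\le i<j$, then $t+1\in\mathcal T_i$. By Cauchy–Schwarz,

$$\sum_t(Y_{t,j}-Y^\circ_{t,j})^2\le\sum_t\sum_{i<j}|\alpha_{j,i}|\,e_{t+1,i}^2\le E_{<j}.$$

For $j=1$ the left side is zero.

**Step 2. Bound the error on the played actions.** By (3), $g_j$ is within $4d\zeta$ of the unit ball of $\mathcal V$. So some $z\in\mathcal Z$ has $\|z-g_j\|\le\zeta':=4d\zeta+1/T$. Write

$$w_t=\hat g_{t,j}(a_t)-z(h_t,a_t),\qquad \xi_t=Y^\circ_{t,j}-g_j(h_t,a_t),\qquad \beta_t=Y_{t,j}-z(h_t,a_t)-\xi_t.$$

Expanding the squares in Lemma C.3 gives

$$\sum_tw_t^2\le2\sum_t(\xi_t+\beta_t)w_t+8L.$$

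Lemma C.2(iii) with $\lambda=1/4$ gives $2\sum_t\xi_tw_t\le\frac14\sum_tw_t^2+8L$. Also $2\beta_tw_t\le4\beta_t^2+w_t^2/4$. Hence $\sum_tw_t^2\le8\sum_t\beta_t^2+32L$.

Step 1 gives $\sum_t\beta_t^2\le2E_{<j}+2n\zeta'^2$. Therefore

$$\sum_t\big(\hat g_{t,j}(a_t)-g_j(h_t,a_t)\big)^2\le32E_{<j}+34n\zeta'^2+64L.$$

**Step 3. Pass to all actions.** On $\mathcal T_j$ the action is uniform. Each term of the last sum lies in $[0,4]$ and has conditional mean at least $e_{t,j}^2/A$. Lemma C.2(ii) gives

$$E_j\le64AE_{<j}+136A(L+n\zeta'^2).$$

By induction, $E_j\le(200A)^j(L+n\zeta'^2)$.

**Step 4. Pass to all free rounds.** At a free round $t\le T+1$, the error $e_{t,j}$ is determined before $c_t$ is drawn. The round then joins $\mathcal T_j$ with probability $\epsilon$. By Lemma C.2(ii),

$$\sum_{t\le T+1,\ t\text{ free}}e_{t,j}^2\le\frac{2E_j+8L}{\epsilon}\le3(200A)^{d-1}\big(L/\epsilon+5dT\zeta'^2\big).$$

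We have $\zeta'\le4d\sigma$. By Cauchy–Schwarz, the sum of $e_{t,j}$ over these rounds is at most $100d^2(200A)^{d/2}\sigma T$. Multiply by $W|\alpha_{d,j}|$, sum over $j$, and apply (2). This gives the claimed bound.

We used Lemma C.2 at most $3d$ times per program, and once for the bursts. The total failure probability is at most $4d(3d^2T)^{d^2}e^{-L}\le1/T$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

**Step 1. Compare scores with seminorms.** Give pairs $x=(q,\delta)$ the norm $\max\{\|q\|,\|\delta\|\}$. For an interval $I\subseteq\{1,\dots,T\}$, define the seminorm

$$N_I(x)=\Big|\sum_{t\in I\cap\mathcal G}\delta(h_t,a_t)\Big|+\sum_{t\in I\cap\partial}\max_a|q(h_t,a)|.$$

It satisfies $N_I(x)\le2T\|x\|$.

For each program, the variables

$$\mathbf 1\{t\in\mathcal G\}\Big(r_t+\max_aq_\alpha(h_{t+1},a)-(r+\mathbb Bq_\alpha)(h_t,a_t)\Big)$$

are martingale differences with range at most $3W$. Apply Lemma C.2(iii) to both signs and to all programs. With probability at least $1-1/T$, all their sums over intervals are at most $6W\sqrt{TL/2}\le\Gamma$ in absolute value.

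Assume this event and that of Proposition 4.3. Greedy rounds, their successors and the rounds of $\partial$ are all free. So for every expert and every interval,

$$|X_I-N_I(q_\alpha,\delta_{\alpha,\rho})|\le4\Gamma.\tag{6}$$

By (3), the pair $(q_\alpha,\delta_{\alpha,\rho})$ is within $5dW\zeta$ of a point $x_{\alpha,\rho}\in\mathcal V\times\mathcal V$. This point has norm at most $3W$. Since $10dW\zeta T\le\Gamma$ by (2),

$$|X_I-N_I(x_{\alpha,\rho})|\le5\Gamma.\tag{7}$$

**Step 2. The good expert survives.** At most $10\epsilon T$ of the first $T$ rounds lie in $\partial$. By (6), the expert of Proposition 4.2 has $X_I\le33\Gamma+50\Gamma+4\Gamma<95\Gamma$ for all $I$. Hence every chosen expert has $\rho\ge\rho^*$.

**Step 3. Count the epochs.** Let $I_1,I_2,\dots$ be the completed epochs, and put

$$\mathcal K_m=\{x\in\mathcal V\times\mathcal V:\ \|x\|\le3W,\ N_{I_i}(x)\le100\Gamma\text{ for all }i\le m\}.$$

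By (7), the expert chosen in epoch $m$ has $x_{\alpha,\rho}\in\mathcal K_{m-1}$ and $N_{I_m}(x_{\alpha,\rho})\ge400d\Gamma$. The space has dimension at most $2d$, so Lemma C.4 gives $\mathrm{vol}\,\mathcal K_m\le\frac12\mathrm{vol}\,\mathcal K_{m-1}$.

Every $\mathcal K_m$ contains the ball of radius $50D\epsilon$. Also $3W/(50D\epsilon)\le T$ by (2). Hence at most $2d\log_2T$ epochs are completed.

**Step 4. Sum the regret.** Consider an epoch $I$ and its chosen expert, and let $\hat v_t=\max_a\hat q_t(a)$. On greedy rounds $\hat q_t(a_t)=\hat v_t$.

The sum of $\hat v_{t+1}-\hat v_t$ telescopes over each run of consecutive greedy rounds in $I$. Apart from two terms at the ends of $I$, the remaining terms belong to distinct rounds of $I\cap\partial$. One round raises $X_I$ by at most $4W$. Therefore

$$\sum_{t\in I\cap\mathcal G}(\rho^*-r_t)\le X_I+2W\le500d\Gamma+6W\le501d\Gamma.$$

Exploration rounds cost at most $5d\epsilon T\le5d\Gamma$ in total. The failure events contribute at most $2$ in expectation. Thus

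$$\mathrm{Reg}(T)\le501d\Gamma(2d\log_2T+1)+5d\Gamma+2.$$

Substituting $\Gamma=D\epsilon T$ proves the theorem. ∎

### B.2 Proof of Theorem 5.2

**Notations.** Put

$$k=d-1,\qquad \beta=10^{-3},\qquad s=\lceil12d\log T\rceil,\qquad K=\lfloor(\log_2J)/s\rfloor,\qquad\tau=\lfloor T/K\rfloor.$$

By (1), $K\ge1$ and $\tau\ge ds/\beta$. Set

$$\theta=\frac\beta3\max\{\tau^{-\frac1{2d+1}},\zeta^{1/d}\},\qquad\eta=\frac\theta s,\qquad\kappa=\frac1{2s},\qquad\nu=\frac{\beta\eta}d.$$

Let $\tilde\zeta=3\nu\theta^k$ if $\zeta^{1/d}$ attains the maximum, and let $\tilde\zeta=0$ otherwise. In both cases $\tilde\zeta\le\min\{\zeta,\beta\nu\}$.

Split the $T$ rounds into $K$ consecutive *phases*, each of length $\tau$ or $\tau+1$. A *key* is a binary sequence $\omega$ that has period $s$ within each phase and vanishes after round $T$. There are $2^{sK}\le J$ keys. We define one environment and one representation per key. The actions are $0,1,2,3$, and any further action is a copy of $3$.

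**Step 1. Construct the environment.** The observations $o_t=(i_t,U_t,R_t)$ are i.i.d., with independent components:

- $i_t=0$ with probability $1/2$, and otherwise $i_t$ is uniform on $\{1,\dots,k\}$;
- $U_t$ is uniform on $[0,1]$;
- $R_t$ is Bernoulli with mean $\nu$.

The history and the key determine *stocks* $x\in\mathbb R^k$ and a *baseline* $\bar x\in\mathbb R^k$. Both are zero if $t=1$ or $R_t=1$. The action changes them as follows.

*Guard rounds* ($i_t=i\ge1$). Action $\omega_t$ changes nothing. Action $1-\omega_t$ replaces $x_i$ by $\bar x_i$. Actions $2$ and $3$ set both $x_i$ and $\bar x_i$ to zero.

*Market rounds* ($i_t=0$). The two bits of the action say which of two offers are accepted. Accepting a quantity $n$ at a price $\pi$ adds $\eta n$ to coordinate $k$ and subtracts $\kappa n\pi$ from coordinate $k-1$. Write

$$b=x_{k-1},\qquad\bar b=\bar x_{k-1},\qquad p=\max\{\bar b/2,\ b/4\},\qquad\psi(v)=\min\{1,(8v-1)_+\}.$$

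The pairs (quantity, price) are given in the table. If $b=0$, nothing is traded.

| | First offer | Second offer |
|---|---|---|
| Stocks | $\big(p,\ \psi(U_tp/b)\big)$ | $(b-p,\ 1)$ |
| Baseline | $\big(\bar b/2,\ \psi(U_t/2)\big)$ | $(\bar b/2,\ 1)$ |

Let $y$ and $\bar y$ be the two vectors after the action. The representation is $\phi_\omega(h,a)=(1,y)\in\mathbb R^d$. The reward is Bernoulli with mean

$$\tfrac12+\nu\bar y_k+\big(\nu(y_k-\bar y_k)-\tilde\zeta\big)_+.\tag{8}$$

Unless $R_{t+1}=1$, the next vectors are as follows, with the convention $y_0=y_{k-1}$:

$$\begin{aligned}
x'_j&=(1-\eta)y_j+\eta y_{j-1}\quad(1\le j\le k-2), & x'_k&=(1-\eta)y_k,\\
x'_{k-1}&=(1-\eta)y_{k-1}+\eta\beta+\eta(1-\beta)y_{k-2}, & \bar x'_j&=(1-\eta)\bar y_j+\eta\beta\,\mathbf 1\{j=k-1\}.
\end{aligned}$$

The baseline, as a function of the history, does not depend on the key.

We record two facts about a market round with $0\le\bar b\le b$. Here $b/4\le p\le b/2$.

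- **(M1)** The gap $b-\bar b$ stays nonnegative and grows by a factor of at most $1+2\kappa$.
- **(M2)** The gap in coordinate $k$ grows by an amount in $[0,\eta(b-\bar b)]$. It grows only if the second offer is accepted or $b>2\bar b$.

For (M1), suppose first that $b\le2\bar b$, so that $p=\bar b/2$. The first offer raises the gap by an amount between $0$ and $8\kappa p^2(1/\bar b-1/b)\le2\kappa(b-\bar b)$. The second lowers it by $\kappa(b-\bar b)$. If instead $b>2\bar b$, the stock stays above $(1-\kappa)b\ge\bar b$, and the baseline falls by at most $\kappa\bar b\le\kappa(b-\bar b)$.

For (M2), the two excess quantities are nonnegative and sum to $b-\bar b$. The first excess vanishes when $b\le2\bar b$.

By induction, $0\le\bar y\le y\le1$ and $\bar y\le\beta$ coordinatewise, and likewise for $x$ and $\bar x$. Also $\bar y_j=0$ for $1\le j\le k-2$.

**Step 2. Verify the assumptions.** The mean (8) lies in $[\frac12+\nu y_k-\tilde\zeta,\ \frac12+\nu y_k]$. Hence $\mathrm{dist}(r,\mathcal V_{\phi_\omega})\le\zeta$.

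Next take $q=w_0+\langle w,y\rangle$. In a guard round,

$$\max_aq=w_0+\langle w,x\rangle+x_i(-w_i)_+.$$

In a market round the two offers are decided separately. Put $G(\pi)=(\eta w_k-\kappa\pi w_{k-1})_+$. The mean over $U_t$ of $\max_aq-w_0-\langle w,x\rangle$ is

$$p\int_0^1G\big(\psi(up/b)\big)\,du+(b-p)\,G(1)=b\int_0^1G(\psi(v))\,dv,$$

because $\psi=1$ on $[1/4,1]$. So the mean of $\max_aq$ over $(i_t,U_t)$ is affine in $x$ and does not involve $\bar x$. The mean of the next stock vector is affine in $y$. Thus $\mathbb Bq\in\mathcal V_{\phi_\omega}$, and Assumption 3.2 holds.

All histories with $R_t=1$ have the same value $V_\gamma$, since their futures agree up to renaming actions $0$ and $1$ in guard rounds. From any history, the wait for the next such round is geometric with mean $1/\nu$, whatever the actions. Mean rewards lie in $[\frac12,\frac12+\nu]$. Hence Assumption 3.1 holds with $D=1$.

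**Step 3. Bound $\rho^*$ from below.** Consider the policy that plays $\omega_t$ in guard rounds. In market rounds it accepts only the first offer, and only at price zero. The mean quantity it accepts in a market round is $b/8$.

Under this policy the mean stocks obey a stable linear recursion, so they converge to limits $m_j$. Let

$$\lambda=\frac{(1-\nu)\eta}{\nu+(1-\nu)\eta}\ge1-\frac\beta d.$$

With $m_0=m_{k-1}$, the limits satisfy $m_j=\lambda m_{j-1}$ for $1\le j\le k-2$, and $m_{k-1}=\lambda(\beta+(1-\beta)m_{k-2})$. Since $\lambda^{k-1}\ge1-\beta$, we get

$$m_{k-1}\ge(1-\beta)\big(\beta+(1-\beta)m_{k-1}\big),$$

and so $m_{k-1}\ge1/3$.

The limit $m$ of $\mathbb Ey_k$ solves $m=(1-\nu)(1-\eta)m+\eta m_{k-1}/16$. Hence $m\ge1/96>10\beta$, and

$$\rho^*\ge\tfrac12+10\beta\nu-\tilde\zeta\ge\tfrac12+9\beta\nu.\tag{9}$$

**Step 4. Bound the signal seen without the key.** Fix a phase and number its rounds $1,\dots,n$. Let $\mathcal E$ be the following event: for each $j\in\{1,\dots,k\}$, every $s$ consecutive rounds of the phase include one with $i_t=j$ and $a_t\ne\omega_t$. After such a round, the gap $\Delta_j(t)=y_j(t)-\bar y_j(t)$ is zero. We claim that on $\mathcal E$,

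$$\Delta_k(t)\le3\theta^k\quad(t>ks),\qquad\sum_{t>ks}\Delta_k(t)^2\le36ds^2\theta^{2k}(1+\eta n).\tag{10}$$

Put $\Delta_0(t)=y_{k-1}(t)$. For $1\le j\le k-1$, the gap in coordinate $j$ grows by at most $\eta\Delta_{j-1}(t)$ between rounds $t$ and $t+1$. Among these coordinates, actions enlarge the gap only for $j=k-1$. By (M1), they do so by a factor of at most $(1+1/s)^s<3$ over $s$ rounds.

Apply this successively to $j=1,\dots,k-1$, using $s\eta=\theta$. Before the action in any round $t>(k-1)s$, we obtain

$$b-\bar b\le3\theta^{k-1}M_t,\qquad M_t:=\max_{t-(k-1)s\le t'<t}y_{k-1}(t')\le1.\tag{11}$$

For $t>ks$, let $F_t$ be the sum of all downward moves of stock $k-1$, from the start of round $t-ks$ through the action of round $t$. Suppose that the gap in coordinate $k$ grows in a round $t'\in(t-s,t]$. By (M2), one of two cases holds in that round.

- The second offer is accepted. Then $F_t\ge(M_{t'}-b)_++\kappa b/2\ge M_{t'}/(4s)$.
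- We have $b>2\bar b$. Then $b<2(b-\bar b)\le M_{t'}/2$ by (11), so $F_t\ge M_{t'}/2$.

In both cases $M_{t'}\le4sF_t$. The gap $\Delta_k$ vanished in one of the rounds $t-s,\dots,t-1$, and it grows only in market rounds. So (M2) and (11) give

$$\Delta_k(t)\le3\theta^k\min\{1,4sF_t\}.$$

Stock $k-1$ rises by at most $\eta$ per round, so its total fall during the phase is at most $1+\eta n$. Hence $\sum_tF_t\le ds(1+\eta n)$. Since $\min\{1,v\}^2\le v$ for $v\ge0$, this proves (10).

**Step 5. Change the measure.** Fix a learner and a phase. Draw the key uniformly, and let $\mathbb P$ be the joint law of the key and the history through the end of the phase. Define $\mathbb P_0$ in the same way, except that rewards in this phase have mean $\frac12+\nu\bar y_k$.

Under $\mathbb P_0$, the history is independent of the $s$ key bits of the phase. Any $s$ consecutive rounds of the phase use distinct bits. A given window therefore fails for a given $j$ with probability at most $(1-\frac1{4k})^s\le T^{-3}$. By a union bound, $\mathbb P_0(\mathcal E^c)\le k/T^2\le\beta/T$.

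For Bernoulli means in $[0.5,0.51]$, the KL divergence is at most five times the squared difference. By the chain rule,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le5\,\mathbb E_0\sum_t\big(\nu\Delta_k(t)-\tilde\zeta\big)_+^2.$$

We split the expectation into three parts.

- The first $ks$ rounds contribute at most $ks\nu^2\le\beta^2\theta^2$.
- The event $\mathcal E^c$ contributes at most $\beta\nu^2\le\beta^2\theta^2$.
- The remaining part is zero if $\tilde\zeta=3\nu\theta^k$, by (10). Otherwise $\theta^{2d+1}\tau\le(\beta/3)^7$, and (10) bounds this part by $12\beta^2(\theta^{2d}+2\theta^{2d+1}\tau)\le\beta^4$.

Thus $\mathrm{KL}(\mathbb P_0\|\mathbb P)\le\beta^2$. Pinsker's inequality gives $\mathbb P(\mathcal E^c)\le2\beta$.

On $\mathcal E$, we have $y_k\le\beta+3\theta^k\le2\beta$ after the first $ks\le\beta n$ rounds. So the average of $\mathbb Ey_k$ over the phase is at most $5\beta$, and the average expected reward is at most $\frac12+5\beta\nu$.

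This holds in every phase. By (9), some key has

$$\mathrm{Reg}(T)\ge4\beta\nu T=\frac{4\beta^2\theta T}{ds}.\tag{12}$$

Finally, $1/\tau\ge(\log_2J)/(2sT)$ and $(2s)^{1/(2d+1)}\le C\log T$. Substituting $\theta$ and $s$ into (12) proves the theorem. ∎

### B.3 Proof of Corollary 5.3

Use the environments of §B.2 with $d=3$, $\zeta=1$ and $J=2^s=T^{O(1)}$. Then $\theta=\beta/3$, and (12) is at least $cT/\log T$.

Fix a key and a number $\rho$. The map

$$Q\mapsto r-\rho+\mathbb E\big[\mathbf 1\{R'=0\}\max_{a'}Q(h',a')\mid h,a\big]$$

is a contraction with factor $1-\nu$. Its fixed point is $Q^\rho=Q^0-\rho/\nu$. As in Step 2, $\max_aQ^\rho$ takes a single value on all histories with $R_t=1$. Choose $\rho$ so that this value is zero. Then $Q^\rho+\rho=r+\mathbb BQ^\rho$, which forces $\rho=\rho^*$. Take $(1,Q^\rho)$ as the representation for this key. ∎

## C Technical Lemmas

The following facts are standard.

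**Lemma C.1 (Discounting).** Under Assumption 3.1, the optimal $n$-round value divided by $n$ converges to a limit $\rho^*$ that is the same for all histories. Moreover, $\|Q_\gamma-\rho^*/(1-\gamma)\|\le2D$.

*Proof.* Let $\mathbb TV(h)=\max_a\{r(h,a)+\mathbb E[V(h')\mid h,a]\}$. The function $\mathbb TV_\gamma-V_\gamma$ takes values in the interval $(1-\gamma)[\inf V_\gamma,\sup V_\gamma]$. By iteration, every limit point of $\mathbb T^n0(h)/n$ lies in this interval.

The length of the interval tends to zero as $\gamma\to1$. So $\rho^*$ exists and lies in the interval for every $\gamma$. This gives $|V_\gamma-\rho^*/(1-\gamma)|\le D$, and hence $\|Q_\gamma-\rho^*/(1-\gamma)\|\le1+D\le2D$. ∎

**Lemma C.2 (Martingale Concentration).** Let $Z_t$ be adapted, with conditional means $m_t$. Each statement below holds with probability at least $1-e^{-L}$, simultaneously for all partial sums.

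- **(i)** If $Z_t\in[0,M]$, then $\sum Z_t\le2\sum m_t+ML$.
- **(ii)** If $Z_t\in[0,M]$, then $\sum m_t\le2\sum Z_t+2ML$.
- **(iii)** If $Z_t$ lies in a predictable interval of length $\ell_t$ and $\lambda>0$ is fixed, then $\sum(Z_t-m_t)\le\frac\lambda8\sum\ell_t^2+L/\lambda$.

*Proof.* Apply Ville's inequality to an exponential supermartingale. For (i), use $e^v\le1+2v$ on $[0,1]$. For (ii), use $e^{-v}\le1-v/2$ on $[0,1]$. For (iii), use Hoeffding's lemma. ∎

**Lemma C.3 (Aggregation; see Cesa-Bianchi and Lugosi, 2006, Chapter 3).** For any labels in $[-1,1]$, the cumulative square loss of an aggregator in §4.1, over the rounds in which it is updated, exceeds that of each $z\in\mathcal Z$ by at most $8\log|\mathcal Z|$.

*Proof.* The function $v\mapsto e^{-(v-Y)^2/8}$ is concave on $[-1,1]$. Each update therefore multiplies the total unnormalized weight by at most $e^{-(\hat g-Y)^2/8}$. The total starts at $|\mathcal Z|$ and is never below the weight of $z$. Take logarithms. ∎

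**Lemma C.4 (Volume Reduction).** Let $\mathcal K\subset\mathbb R^n$ be a symmetric convex body, let $N$ be a seminorm, and let $a>0$. If some $x\in\mathcal K$ has $N(x)\ge2na$, then $\mathrm{vol}(\mathcal K\cap\{N\le a\})\le\frac12\mathrm{vol}\,\mathcal K$.

*Proof.* Choose a linear functional $\ell$ with $|\ell|\le N$ and $\ell(x)=N(x)$, and make it the first coordinate. By Brunn's theorem and symmetry, the section $\mathcal K\cap\{\ell=0\}$ has the largest area $S_0$ among parallel sections. Hence $\mathrm{vol}(\mathcal K\cap\{N\le a\})\le2aS_0$. The two cones over this section with apexes $\pm x$ lie in $\mathcal K$, and their total volume is $2N(x)S_0/n\ge4aS_0$. ∎
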